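# A Square-Root Speedup for Sigmoidal Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main result of this paper is that every $\mathrm{ACC}^0$ formula with $s$ leaves can be computed by a sigmoidal circuit with $s^{1/2+o(1)}$ gates. More generally, $k$ copies of an $\mathrm{ACC}^0$ circuit with $t$ wires cost only $(k+t)^{1+o(1)}$ gates. For piecewise-rational sigmoids the exponent $1/2$ is optimal, and it marks a sharp threshold. The VC dimension method gives an $\Omega(\sqrt n)$ lower bound for the word problem of $S_5$, and raising this bound to $n^{1/2+\epsilon}$ would separate $\mathrm{ACC}^0$ from $\mathrm{NC}^1$. We also obtain a polynomial saving for all constant-depth circuits of symmetric gates.

## 1 Introduction

Very little is known about the Boolean power of sigmoidal circuits with unrestricted weights. Koiran [9] used VC dimension to show that SELECTION, the function which returns an addressed bit of an $n$-bit table, requires $\Omega(n^{1/4})$ gates for the standard sigmoid $\sigma(x)=1/(1+e^{-x})$. For piecewise-rational gates he obtained $\Omega(\sqrt n)$. He also gave an $O(\sqrt n)$ upper bound, and asked whether another target function could yield a better lower bound.

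The inner product modulo 2 was a natural candidate. It requires $\Omega(n)$ threshold gates [13] and $\Omega(n/\log n)$ ReLU gates [17]. However, Li, Reichman, Williams and Wu [11] recently computed it with $O(\sqrt{n\log n})$ sigmoidal gates.

We show that these two upper bounds are instances of a general phenomenon. *Every* constant-depth formula of AND, OR, NOT and modular gates has a sigmoidal circuit of roughly square-root size. The reason is a mass production theorem: when an $\mathrm{ACC}^0$ circuit is evaluated on many unrelated inputs, its size and the number of copies are added rather than multiplied. (Uhlig's mass production theorem [16] for Boolean circuits gives savings only for functions of exponential complexity.)

This shows how far an improvement of the bounds in [9] can go before it meets a major open problem. With a piecewise-rational sigmoid such as $\frac12+\frac{x}{2+2|x|}$, the word problem of every nonabelian solvable finite group has complexity $n^{1/2+o(1)}$. The word problem of $S_5$ has the same complexity unless $\mathrm{ACC}^0\neq\mathrm{NC}^1$. Thresholds of this kind are known in other models [1, 5, 6]. All our upper bounds apply to the standard sigmoid, but we do not improve the $n^{1/4}$ lower bound for it.

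Several ingredients are borrowed. Packing by Chinese remaindering is used in homomorphic encryption [14]. Modulus amplification is due to Toda, Yao, Beigel and Tarui [15, 18, 4], the replacement of OR gates by parities to Razborov [12], and the self-reduction of word problems to Allender and Koucký [1]. Razborov's replacement makes errors, and the usual remedy, a majority vote over linearly many trials, would destroy the square-root bound. Our circuits instead count their own errors and search for parities that make none on the given input.

## 2 Technical preliminaries

**Definition 1** *A $\phi$-circuit is an acyclic network whose gates compute $\phi(\sum_i w_ix_i-\theta)$, with arbitrary real weights and unbounded fan-in. Its size is its number of gates. An output is read as 1 if it is at least $1/2$, and as 0 otherwise. We call $\phi$ admissible if it tends to 0 at $-\infty$, tends to 1 at $+\infty$, and has a nonzero second derivative at some point.*

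Both sigmoids mentioned in the introduction are admissible.

**Definition 2** *Fix an integer $m$. An ACC circuit has NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_q$ gates, $2\le q\le m$. A $\mathrm{MOD}_q$ gate outputs 1 when the sum of its inputs is divisible by $q$. An ACC formula is such a circuit in the form of a tree, with literals and constants at the leaves.*

The class $\mathrm{ACC}^0$ consists of the functions that have ACC circuits of constant depth and polynomial size, for some $m$. All classes are nonuniform. Throughout, $m$, the depth $d$ and $\epsilon\in(0,1]$ are fixed, and implied constants may depend on them.

We describe our constructions as *arithmetic networks*. These have three kinds of gates: linear gates, which compute affine combinations of any number of values; product gates of fan-in 2; and threshold gates, which output 1 if an affine combination is nonnegative and 0 otherwise. The next lemma is from [10]. We recall its proof.

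**Lemma 1** *Let $\phi$ be admissible. A Boolean function computed by an arithmetic network with $M$ gates has a $\phi$-circuit of size $O(M)$.*

*Proof.* We may assume that the output is a threshold gate. There are finitely many inputs, so we can shift the thresholds until no threshold gate ever receives the argument 0. Write each product as $((u+v)^2-(u-v)^2)/4$. Let $\phi''(a)\ne0$, and replace the square and the threshold of $u$ respectively by

$$\frac{\phi(a+\eta u)+\phi(a-\eta u)-2\phi(a)}{\eta^2\phi''(a)}\qquad\text{and}\qquad\phi(u/\eta).$$

As $\eta\to0^+$, the first expression converges uniformly on bounded sets, and the second on sets bounded away from 0. By induction, every gate value converges to its original value. Take $\eta$ small, and absorb the linear gates into the weights. □

Long division is cheap in this model.

**Lemma 2** *Let $q\ge1$ be an integer constant of any size. If a gate holds an integer $0\le Y<2^bq$, then $Y\bmod q$ and the binary digits of the quotient can be computed with $2b$ more gates.*

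*Proof.* For $i=b-1,\dots,0$, let $c_i$ be the bit indicating that $Y\ge2^iq$, and replace $Y$ by $Y-c_i2^iq$. □

A *program* is an arithmetic network with integer weights and no threshold gates. It computes an integer polynomial, and its *cost* is its number of gates and inputs. We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative, so

$$\|P(R_1,\dots,R_r)\|\le\|P\|\cdot\max(1,\|R_1\|,\dots,\|R_r\|)^{\deg P}.\tag{1}$$

Finally, we recall the lower bound method of [9]. Suppose that a circuit of size $M$ computes $f(x,y)$. Fixing $y$ changes only the $M$ thresholds. Hence the family of functions $x\mapsto f(x,y)$ has VC dimension $O(M^2)$ if $\phi$ is a fixed piecewise-rational function [7], and $O(M^4)$ if $\phi=\sigma$ [8].

## 3 Upper and lower bounds

In this section $\phi$ is admissible. We begin with the main theorem.

**Theorem 1** *Every ACC formula of depth $d$ with $s$ leaves can be computed by a $\phi$-circuit of size $O(s^{1/2+\epsilon})$.*

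The restrictions of $\bigvee_i(x_i\wedge y_i)$ shatter the unit vectors, so the exponent $1/2$ is optimal when $\phi$ is piecewise-rational. We shall deduce Theorem 1 from the mass production theorem.

**Theorem 2** *Let $C$ be an ACC circuit of depth $d$ with $t$ wires and one output. There is an arithmetic network with $O((t+k)^{1+\epsilon})$ gates which maps any $k$ Boolean vectors $x^{(1)},\dots,x^{(k)}$ to $C(x^{(1)}),\dots,C(x^{(k)})$.*

The proof needs two lemmas. The first one evaluates a polynomial at $k$ points while running its program only once.

**Lemma 3** *Let $P$ be computed by a program of cost $T$. Let $D,H,U$ be positive integers such that $\deg P\le D$ and $\|P\|U^D\le2^H$. Given $k$ vectors $u^{(1)},\dots,u^{(k)}$ with entries in $\{0,\dots,U\}$, the $k$ integers $P(u^{(j)})$ can be computed by an arithmetic network with*

$$O\big(T+kD(H+\log k)\big)$$

*gates.*

*Proof.* Let $q_j$ be the least power of the $j$-th prime that exceeds $2^{H+1}$, and let $Q=q_1\cdots q_k$. Then $\log Q=O(k(H+\log k))$. Choose integers $0\le e_j<Q$ such that $e_j$ is 1 modulo $q_j$ and 0 modulo the other $q_l$. For the $i$-th variable of $P$, a single linear gate computes

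$$X_i=\sum_{j=1}^k e_ju^{(j)}_i.$$

Thus $X\equiv u^{(j)}\pmod{q_j}$ for every $j$, and $0\le X_i\le kQU$. Run the program on $X$, and form

$$Y=P(X)+2^H(kQ)^D+2^H.$$

Since $|P(X)|\le2^H(kQ)^D$, we have $0\le Y<2^L$ for some $L=O(kD(H+\log k))$. Moreover,

$$Y\bmod q_j=P(u^{(j)})+2^H,$$

because the right-hand side is congruent to $Y$ and lies in $[0,2^{H+1}]$.

Dividing $Y$ separately by each $q_j$ would be too expensive. Instead we extract its binary digits $y_0,\dots,y_{L-1}$ once, using Lemma 2 with $q=1$. For each $j$, one linear gate then computes

$$Y_j=\sum_{b<L}y_b\,(2^b\bmod q_j).$$

We have $Y_j\equiv Y\pmod{q_j}$ and $0\le Y_j<Lq_j$. Its remainder therefore costs only $O(\log L)$ gates. The total is $O(T+L+k\log L)$, which is within the stated bound. □

The second lemma allows reductions modulo different primes in the course of the computation. Let $N$ be a size parameter. Call an integer polynomial *small* if its degree and the logarithm of its norm are at most $(\log N)^{O(1)}$. By (1), substituting small polynomials into a small polynomial gives a small polynomial.

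A *layered system* consists of Boolean inputs and a constant number of layers of Boolean variables. Layer $i$ comes with a prime $p_i=O(1)$. Each variable $g$ of this layer comes with a small polynomial $R_g$ in the inputs and the variables of earlier layers. On Boolean arguments, $R_g$ must be congruent to 0 or 1 modulo $p_i$. This residue is the value of $g$.

**Lemma 4** *Let $S$ be a small polynomial in the inputs and variables of a layered system. Assume that $S$ and the $R_g$ have programs of total cost $N(\log N)^{O(1)}$. Then the integer values of $S$ on $k\le N$ input vectors can be computed by an arithmetic network with $N(\log N)^{O(1)}$ gates.*

*Proof.* Let $A(u)=3u^2-2u^3$, and let $A^j$ be its $j$-th iterate. Note that $A(1-u)=1-A(u)$. Hence, for $b\in\{0,1\}$, the congruence $u\equiv b\pmod q$ implies $A(u)\equiv b\pmod{q^2}$.

Suppose that there are $r$ layers. We define small polynomials $P_r=S,P_{r-1},\dots,P_0$, where $P_i$ involves only the inputs and the first $i$ layers. Write $B_i=\max(1,\|P_i\|)$. Given $P_i$, let $j\ge0$ be least such that

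$$q_i:=p_i^{2^j}>2B_i.$$

We obtain $P_{i-1}$ by substituting $A^j(R_g)$ for every variable $g$ of layer $i$.

We have $2^j\le2\log_2(2B_i)$, so $3^j=(\log N)^{O(1)}$. The polynomial $A^j$ has degree $3^j$ and norm $2^{O(3^j)}$, and is therefore small. It follows that $P_{i-1}$ is small. Since $r$ is constant, $P_0$ is small.

To compute $P_0$, join the given programs and insert $O(j)$ gates after each $R_g$. No polynomial is expanded into monomials, and the cost remains $N(\log N)^{O(1)}$. Lemma 3 now evaluates $P_0$ on all $k$ input vectors with $N(\log N)^{O(1)}$ gates.

It remains to recover $S$. Fix one input vector, and let $v_i$ be the value of $P_i$ when all variables have their true Boolean values. By construction,

$$v_{i-1}\equiv v_i\pmod{q_i},\qquad |v_i|\le B_i<q_i/2.$$

Hence $v_i+B_i$ is the remainder modulo $q_i$ of the nonnegative integer $v_{i-1}+B_i+q_iB_{i-1}$. The quotient is at most $2B_{i-1}+1$. By Lemma 2, we can pass from $v_0$ to $v_r=S$ with $(\log N)^{O(1)}$ gates for each input vector. □

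*Proof of Theorem 2.* Let $N=t+k$ and $F=\lceil N^{\epsilon/2}\rceil$. We first turn $C$ into a layered system with some auxiliary inputs, and then show how the network finds correct values for them.

Express the AND gates by OR and NOT gates. Replace each OR gate by a tree of OR gates of fan-in at most $F$. Write each $\mathrm{MOD}_q$ gate as a product of $\mathrm{MOD}_{p^e}$ gates, one for each prime dividing $q$. The depth is still constant and there are $O(t)$ wires. Arrange the gates in a constant number of layers, each containing gates of a single kind.

Negations and products of boundedly many bits are given by their usual polynomials, with the prime 2. For a $\mathrm{MOD}_{p^e}$ gate with input vector $v$, we use the prime $p$ and

$$R_g=\prod_{i=0}^{e-1}\big(1-E_{p^i}(v)^{p-1}\big),$$

where $E_l$ is the elementary symmetric polynomial of degree $l$. By Lucas's theorem, $E_{p^i}(v)\bmod p$ is the $i$-th digit in base $p$ of the number of ones in $v$. So $R_g\bmod p$ is the value of the gate. This polynomial is small, and the usual recurrence for $E_l$ computes it at a cost linear in the fan-in.

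For each layer of OR gates, introduce auxiliary inputs $r_1,\dots,r_h\in\{0,1\}^F$, where $h$ is a sufficiently large constant multiple of $\log N$. They are shared by all the gates of the layer, in all $k$ copies. For a gate with input vector $v$, padded with zeros to length $F$, we use the prime 2 and

$$R_g=1-\prod_{u=1}^h\big(1-\langle r_u,v\rangle\big).$$

This polynomial is small, and costs $O(h)$ gates per incoming wire. The variable $g$ equals 1 exactly when some $\langle r_u,v\rangle$ is odd. The only possible error is thus that $g=0$ while $v\ne0$.

Fix vectors $\lambda_1,\dots,\lambda_{8F}\in\{0,1\}^F$ such that every nonzero $v\in\{0,1\}^F$ has an odd inner product with at least a quarter of them. They exist, since by Hoeffding's inequality a random choice fails with probability at most $2^Fe^{-F}<1$.

Initially all auxiliary inputs are zero. The network treats the OR layers from the bottom up. When it reaches a layer, all earlier layers have their correct values in all copies. Consider

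$$\Phi=\sum_{\text{copies}}\ \sum_{g\text{ in the layer}}(1-g)\cdot(\text{sum of the inputs of }g).\tag{2}$$

This is a nonnegative integer of size $O(N^2)$. It vanishes exactly when the layer is correct in all copies. The inner sum is a small polynomial of cost $O(t)$. So for any setting of the auxiliary inputs, one application of Lemma 4 and one linear gate compute $\Phi$.

The network now chooses $r_1,\dots,r_h$ in turn. Changing $r_u$ from zero to $\lambda_c$ creates no error in this layer, and every existing error is corrected for at least a quarter of the indices $c$. If $\Phi_c$ denotes the resulting value of (2), then the average of the $\Phi_c$ is at most $3\Phi/4$.

Compute $\Phi$ and all the $\Phi_c$, using $8F+1$ applications of Lemma 4. With $O(F)$ threshold gates, compute the indicator vector of the first $c$ such that $4\Phi_c\le3\Phi$. The bits of $r_u=\lambda_c$ are linear functions of this indicator vector, and they are passed to all subsequent applications. After $h$ steps we have $\Phi<1$, so the layer is correct.

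When all OR layers have been treated, a last application of Lemma 4, with $S$ equal to the output variable, gives the $k$ outputs. There are $O(Fh)$ applications in all. The number of gates is $FN(\log N)^{O(1)}=O(N^{1+\epsilon})$. □

To deduce Theorem 1, we cut the formula into about $\sqrt s$ pieces and regard them as copies of one universal circuit.

*Proof of Theorem 1.* Call AND, OR, NOT and the tests "the sum is $a$ modulo $q$", for $0\le a<q\le m$, the *basic operations*. We define circuits $V_{i,\tau}$ by the standard recursion for universal trees.

The circuit $V_{0,\tau}$ is a single input. The circuit $V_{i,\tau}$ contains disjoint copies of $V_{i-1,\lfloor\tau/j\rfloor}$ for $j=1,\dots,\tau$. Additional control inputs select a subset of their outputs and a basic operation to apply to it. This last part is an ACC circuit of constant depth with $O(\tau)$ wires. By induction, $V_{d,\tau}$ has constant depth and $O(\tau\log^d(2\tau))$ wires.

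In a formula with at most $\tau$ leaves, the $j$-th largest child of the root has at most $\tau/j$ leaves. By induction again, every formula of basic operations with depth at most $d$ and at most $\tau$ leaves is obtained by feeding literals and constants to $V_{d,\tau}$. (Short branches are padded with unary OR gates.)

Now let $t=\lceil\sqrt s\rceil$. Call a node of the given formula *heavy* if it has more than $t$ leaves below it, and *light* otherwise. We may assume that the root is heavy. Nodes at the same depth have disjoint sets of leaves, so there are at most $dt$ heavy nodes.

Divide the light children of each heavy node into groups with at most $2t$ leaves each, in such a way that all groups but one have at least $t$ leaves. Altogether there are $O(t)$ groups. A heavy node needs to know only the AND, the OR, or the sum modulo $q$ of each of its groups. This information is given by $O(1)$ instances of $V_{d,2t}$ per group. By Theorem 2, all these instances can be evaluated with $O((t\log^dt)^{1+\epsilon})=O(s^{1/2+\epsilon})$ gates.

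Finally, evaluate the heavy nodes from the bottom up. Each one takes $O(\log s)$ gates, using Lemma 2 for the modular gates. The result follows from Lemma 1. □

We turn to word problems. Let $G$ be a fixed finite monoid, with its elements encoded by a surjection $\{0,1\}^c\to G$. The function $\mathrm{WORD}^G_n$ decides whether a product of $n$ elements is the identity. We say that *multiplication in $G$ is in $\mathrm{ACC}^0$* if a code for the product of $n$ elements can be computed in $\mathrm{ACC}^0$.

Barrington and Thérien [3] proved that this holds when $G$ is *solvable*, that is, when every group contained in $G$ is solvable. For every $G$, a binary tree computes the product in $\mathrm{NC}^1$. The word problem of $S_5$ is complete for that class [2].

**Theorem 3** *If multiplication in $G$ is in $\mathrm{ACC}^0$, then any fixed predicate of the product of $n$ elements has a $\phi$-circuit of size $O(n^{1/2+\epsilon})$. In particular, this bound holds for every regular language over $\{0,1\}$ with a solvable syntactic monoid.*

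*Proof.* Suppose that $b$ elements can be multiplied in constant depth with $O(b^a)$ wires. Let $t=\lceil\sqrt n\rceil$, and pad the word to length $t^2$ with identities. Fix $\delta>0$ and let $b=\lceil t^\delta\rceil$.

As in [1], we multiply $t$ elements along a tree of arity $b$ and depth $\lceil1/\delta\rceil$. This gives an ACC circuit of constant depth with $O(t^{1+a\delta})$ wires. Apply Theorem 2 with $k=t$ to each of its output bits. We obtain the products of the $t$ consecutive blocks of the word with $O(t^{(1+a\delta)(1+\delta)})$ gates. Another $O(t)$ threshold gates multiply these products and evaluate the predicate. Take $\delta$ small enough, and apply Lemma 1. □

The VC dimension provides a matching lower bound.

**Theorem 4** *Let $G$ be a nonabelian finite group and let $\phi$ be piecewise-rational. Then every $\phi$-circuit for $\mathrm{WORD}^G_n$ has size $\Omega(\sqrt n)$. If $G$ is solvable, the minimum size is $n^{1/2+o(1)}$.*

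*Proof.* Choose noncommuting elements $a,b$, and let $\nu=\lfloor n/4\rfloor$. For $x,y\in\{0,1\}^\nu$, consider the word

$$\prod_{i=1}^{\nu}a^{x_i}b^{y_i}a^{-x_i}b^{-y_i},$$

padded with identities. When $x$ is the $i$-th unit vector, the product is the identity exactly when $y_i=0$. So the restrictions obtained by fixing the letters in even positions shatter $\nu$ points. A circuit of size $M$ must therefore satisfy $M^2=\Omega(n)$. The upper bound is Theorem 3. □

The same argument gives $\Omega(n^{1/4})$ for the standard sigmoid. For a nonsolvable group one might expect the complexity to be nearly linear. Proving any exponent above $1/2$ would, however, give a superpolynomial lower bound for $\mathrm{ACC}^0$.

**Theorem 5** *Suppose that for some admissible $\phi$, some $\epsilon>0$ and infinitely many $n$, every $\phi$-circuit for $\mathrm{WORD}^{S_5}_n$ has at least $n^{1/2+\epsilon}$ gates. Then $\mathrm{NC}^1\not\subseteq\mathrm{ACC}^0$.*

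*Proof.* Otherwise multiplication in $S_5$ is in $\mathrm{ACC}^0$, and Theorem 3 gives circuits of size $O(n^{1/2+\epsilon/2})$. □

Cubic forms are another natural choice of target after the inner product. They lead to a different open problem at the same exponent.

**Theorem 6** *Let $f$ be a sum of $R\ge n$ products of three affine forms in $n$ variables over $\mathbb F_2$. Then $f$ has a $\phi$-circuit of size $O(\sqrt{R\log R})$.*

*Proof.* Lift the forms to the integers, so that they take values in $\{0,\dots,n+1\}$. Split the sum into $k=\lceil\sqrt{R/\log R}\rceil$ parts of at most $t=\lceil R/k\rceil$ terms. Apply Lemma 3 to $P=\sum_{i\le t}u_iv_iw_i$, with $D=3$ and $H=O(\log R)$. The forms need no gates of their own, since they are absorbed into the linear gates $X_i$. This takes $O(t+k\log R)$ gates. Add the $k$ results and reduce modulo 2 by Lemma 2. □

This contains the inner product bound of [11]. It also shows that an $n^{1/2+\epsilon}$ lower bound for an explicit trilinear form would give an explicit tensor of rank at least $n^{1+2\epsilon-o(1)}$.

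Our last result allows both majority gates and unrestricted fan-out, at the price of a smaller saving.

**Theorem 7** *Let $d\ge2$. A circuit of depth $d$ with $w$ wires and one output, whose gates compute arbitrary symmetric Boolean functions, has an equivalent $\phi$-circuit of size $O(w^{1-5^{-d}})$.*

*Proof.* The level of a gate is the length of the longest path reaching it from an input. Put $F_i=w^{5^{i-d}/2}$ for $1\le i\le d$, so that

$$F_1\cdots F_{i-1}\le F_i^{1/4},\qquad F_i\le\sqrt w.$$

Call a gate of level $i$ *large* if its fan-in exceeds $F_i$, or if it is the output gate. We compute only the large gates, level by level.

Consider level $i$, and let $\Delta=\lceil F_i^{1/4}\rceil$. Take a wire entering a large gate of this level, and unfold the circuit below it until inputs or earlier large gates are reached. The resulting formula has at most $\Delta$ leaves, whose values are already available.

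This formula can be evaluated from left to right with one counter per level, hence with $O(\prod_{j<i}(F_j+1))=O(\Delta)$ states. Its value is therefore an entry of a product of $\Delta$ transition matrices of order $O(\Delta)$. Each matrix entry is $0$, $1$, $z$ or $1-z$, for an available bit $z$. By padding and renumbering the states, we use the same dimensions and the same entry for every wire.

Divide the wires entering each large gate into as few groups of at most $\lceil F_i\rceil$ wires as possible. There are $k=O(w/F_i)$ groups at this level. The sum over any group is a value of one polynomial $P$, namely a sum of $\lceil F_i\rceil$ such matrix product entries in disjoint variables. This polynomial has degree $\Delta$ and satisfies $\log\|P\|=O(\Delta\log w)$. Successive vector-matrix products compute it at cost $O(F_i\Delta^3)$. By Lemma 3, all group sums are obtained with

$$O\big(F_i\Delta^3+k\Delta^2\log w\big)=O\big(w^{7/8}+wF_i^{-1/2}\log w\big)$$

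gates.

For a large gate of fan-in $f$, add its group sums and extract the binary digits of the result. Its value is then found in a fixed table of length $f+1$. This takes $O(\sqrt f)$ gates by the arithmetic network for SELECTION [9, Lemma 1]. These lookups cost $O(wF_i^{-1/2}+\sqrt w)$ gates over the whole level.

Since $F_i^{1/2}\ge w^{(5/4)5^{-d}}$ and $5^{-d}<1/8$, the total over all levels is $O(w^{1-5^{-d}})$. We conclude by Lemma 1. □

Consequently, an $n^{1-o(1)}$ lower bound on the number of sigmoidal gates, for any function, implies an $n^{1+\epsilon_d}$ lower bound on the number of wires in depth-$d$ circuits of symmetric gates, with $\epsilon_d>0$ for every $d$.

## 4 Final Remarks

For admissible piecewise-rational gates, the VC dimension method already gives the best possible exponent for functions with $\mathrm{ACC}^0$ formulas of nearly linear size. For the standard sigmoid we have not determined this exponent. A nearly quadratic upper bound on the VC dimension, in the setting of Section 2, would show that it is also $1/2$. The gap left in [9] for threshold circuits computing SELECTION is not addressed by our constructions, which depend on multiplying very long integers.

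It would be interesting to know whether Theorem 2 extends to constant-depth majority circuits. The proof of Theorem 5 would then turn an $n^{1/2+\epsilon}$ lower bound into a separation of $\mathrm{TC}^0$ from $\mathrm{NC}^1$. In the other direction, we do not know whether the word problem of $S_5$ has sigmoidal circuits of size $n^{1-\epsilon}$ for some $\epsilon>0$.
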